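# Learning Coefficient of a Partially Observed Poisson Mixture and Projected Simplex Vandermonde Matrix Type Singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count data often show only a part of each mixture component, because some coordinates are missing or because a regression is observed at finitely many covariate values. Different mixing distributions may then produce the same data. We derive the real log canonical threshold (RLCT) of such a Poisson mixture and its multiplicity, for every design, every realizable true distribution and every symmetric Dirichlet prior. In contrast to the case of complete data, the RLCT can decrease when a component is added. For regression, this happens for some true distribution if and only if the covariate vectors are linearly dependent. Adding components never halves the RLCT, and the constant one half is sharp. Computing the RLCT is NP-hard already in dimension two.

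## 1 Introduction

We first fix the notation of Bayesian inference. Let $X_1,\dots,X_n$ be independent with distribution $q$. Let $p(x|w)$ be a model that realizes $q$, and let $\varphi$ be a prior on a compact set $W$. With $E_w$ denoting the posterior mean, the free energy and the generalization error are
$$F_n=-\log\int\prod_{i=1}^np(X_i|w)\varphi(w)\,dw,\qquad G_n=-\sum_xq(x)\log E_w[p(x|w)].$$
Put $L=-\sum_xq(x)\log q(x)$ and $L_n=-\frac1n\sum_i\log q(X_i)$. Let $K(w)$ be the Kullback–Leibler divergence from $q$ to $p(\cdot|w)$. We write $f\lesssim g$ for $f\le Cg$ with a constant $C$, and $f\asymp g$ when both directions hold. The learning coefficient, or RLCT, $\lambda$ and its multiplicity $m$ are defined by
$$\int_{K(w)\le t}\varphi(w)\,dw\asymp t^\lambda(\log 1/t)^{m-1}\qquad(t\to0).\tag{1}$$
For analytic $K$, the largest pole of $\int K^z\varphi\,dw$ is $-\lambda$ and its order is $m$. Watanabe showed that these numbers govern $F_n$ and $G_n$ [2].

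For mixtures, upper bounds of $\lambda$ were given in [3, 4], and Vandermonde matrix type singularities were studied in [5]. Sato and Watanabe [1] treated an $M$-dimensional Poisson mixture with $H$ components, $r$ true components and a positive prior. They obtained
$$\lambda=\frac{3r+H-2}4\quad(M=1),\qquad\lambda=\frac{Mr+H-1}2\quad(M>1).\tag{2}$$
The effect of a Dirichlet prior was found by Rousseau and Mengersen [6], and limit laws of estimators were recently derived in [7, 8]. In [1] and [6–8], the data determine the mixing distribution. That this can fail for mixtures of regressions is well known [9, 10], but we know of no computation of the RLCT in that situation.

The lower bound for $M>1$ in [1, Section 6.4] discards all mixed moments and is nevertheless attained. This leads to our question: **what is the RLCT when the mixed moments, or some of them, are not observed at all?**

A *design* is a family of nonzero linear maps $P_j:\mathbb R^M\to\mathbb R^{M_j}$, $1\le j\le J$, with $\bigcap_j\ker P_j=\{0\}$. An observation is a pair $(j,x)$, and the model is
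$$p(j,x|w)=\pi_j\sum_{k=1}^Ha_k\,\mathbf{Po}\big(x\,|\,\eta(P_jb_k)\big),\qquad a_k\ge0,\quad\sum_ka_k=1,\quad b_k\in\Theta.$$
Here $\pi_j>0$ are known probabilities, $\mathbf{Po}$ is a product of Poisson distributions, and $\Theta\subset\mathbb R^M$ is compact. The link $\eta$ is either the coordinatewise exponential or the identity. In the second case we require $P_j\Theta\subset(0,\infty)^{M_j}$. The prior is
$$\varphi(w)=\varphi_0(w)\prod_ka_k^{\alpha-1},$$
where $\alpha>0$ and $\varphi_0$ is positive and continuous. Three cases are of particular interest.

- **Complete data:** $J=1$ and $P_1$ is the identity. With $\alpha=1$ this is the setting of [1].
- **Missing coordinates:** each $P_j$ is a coordinate projection.
- **Poisson regression:** each $P_j$ is a linear form $z_j$, the covariate vector, and $\eta=\exp$.

## 2 Main Result

Let the true mixing distribution have $r$ atoms $b_k^*$ with weights $a_k^*>0$. Let $\nu_j$ be its image under $P_j$, and let $Y_j$ be the support of $\nu_j$. The *grid*
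$$\mathcal G=\{b\in\mathbb R^M: P_jb\in Y_j\text{ for all }j\}$$
is finite. We assume that it lies in the interior of $\Theta$.

A *representation* is a probability measure whose image under every $P_j$ is $\nu_j$. It is carried by $\mathcal G$. Let $\mathcal S_H$ be the family of supports of representations with at most $H$ atoms. Let $\tau$ be the least number of atoms of a representation, and assume $H\ge\tau$. For $S\subset\mathcal G$, let $\rho(S)$ be the rank of the linear map
$$(\mathbb R^M)^S\ni(u_g)_{g\in S}\longmapsto\Big(\sum_{g\in S,\ P_jg=y}P_ju_g\Big)_{j,\ y\in Y_j}.\tag{3}$$
Put
$$\gamma=\min(\alpha,M/2),\qquad c(S)=(M+2-2\gamma)|S|+\rho(S).$$

**Theorem 1.** *The learning coefficient is*
$$\lambda(H)=\frac{\gamma H-1}2+\frac14\min_{S\in\mathcal S_H}c(S).$$
*If $\alpha\ne M/2$, then $m=1$. If $\alpha=M/2$, then $m=H-h+1$, where $h$ is the least size of a minimizer. Moreover,*
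$$\sup_{n\ge3}\mathbb E\big|F_n-nL_n-\lambda\log n+(m-1)\log\log n\big|<\infty.\tag{4}$$

**Corollary 1.** *Suppose that the maps $P_j$ which are injective on the true atoms have common kernel $\{0\}$. Then*
$$\lambda=\frac{(M+1)r-1+\gamma(H-r)}2.$$

For $\alpha=1$ this is (2). Thus mixed moments are not needed for (2) when the true rates have no ties. With ties, the answer changes.

**Corollary 2.** *Suppose that the design consists of $M$ independent linear forms, for example the $M$ coordinates. Then*
$$\lambda=\frac{\gamma H-1}2+\frac{(M+2-2\gamma)\tau+\sum_j|Y_j|}4.$$
*Computing $\lambda$ from $H$ and the true parameter is NP-hard, even for $M=2$ and $\alpha=1$.*

In (2), every additional component raises $\lambda$. For other designs this is false.

**Example 1.** Let $M=3$ and $\alpha=1$, and let each observation lack one of the three coordinates. There is a true distribution with integer rates and $r=\tau=30$ for which
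$$\lambda(30)=59.25,\qquad\lambda(31)=59.$$
Both multiplicities are one. By (4), the Bayes factor in favour of the needlessly large model is of order $n^{1/4}$ in probability.

**Theorem 2.** *Consider a Poisson regression with pairwise non-proportional covariate vectors, and any $\alpha>0$.*

*(a) If the vectors are linearly independent, then $\lambda(H+1)=\lambda(H)+\gamma/2$ for every true distribution and every $H\ge\tau$.*

*(b) If they are linearly dependent, then for all $s,t\in\mathbb N$ there is a true distribution such that $\lambda(H+1)\le\lambda(H)-t$ for $\tau\le H<\tau+s$.*

For instance, (b) applies to a regression with intercept and slope as soon as the covariate takes three values.

**Theorem 3.** *For every design, every true distribution and all $H'>H\ge\tau$,*
$$\lambda(H')>\frac{M+3}{2M+2}\,\lambda(H)>\frac12\,\lambda(H).$$
*For each $\alpha$, the infimum of $\lambda(H+1)/\lambda(H)$ over all dimensions, designs, true distributions and $H$ equals $1/2$.*

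**Remark.** From $\mathbb E[G_n]=\mathbb E[F_{n+1}]-\mathbb E[F_n]$ and (4) we get
$$\sum_{i<n}(\mathbb E[G_i]-L)=\lambda\log n-(m-1)\log\log n+O(1).$$
We prove the law $\mathbb E[G_n]\approx L+\lambda/n$ in this cumulative form. By Corollary 1, the true distributions for which $\lambda$ decreases are not generic. So they do not conflict with the monotonicity for generic distributions that is assumed for the singular BIC [11].

## 3 Preparation & Previous Research

### 3.1 Origin of the methods

Lemma 2 is a second order expansion of the kind used in [6, 12, 13]. Its use of a nonnegative test function corresponds to the treatment of "Type 1" ideals in [1]. Signed configurations with vanishing projections are the classical switching components of tomography [14]. The space $\mathcal F$ in Section 7 is a space of parallel redrawings [15], and Lemma 5 is the usual splitting of a matroid along parallel connections [16]. The reduction in Corollary 2 is of the kind used for minimum entropy couplings in [17].

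### 3.2 Learning coefficient properties

Since $K$ need not be analytic for a Poisson mixture, we derive (4) directly.

**Lemma 1.** *Let $\|\cdot\|$ be the maximum norm over a finite set of observations, and put $D(w)=\|p(\cdot|w)-q\|$. If $K\lesssim D^2$ and (1) holds, then (4) holds.*

*Proof.* Put $R_n(w)=\prod_ip(X_i|w)/q(X_i)$ and $Z=\int R_n\varphi\,dw$, so that $F_n-nL_n=-\log Z$. Put $\psi_n=\lambda\log n-(m-1)\log\log n$. By (1), $\int e^{-\kappa nK}\varphi\,dw\asymp e^{-\psi_n}$ for each fixed $\kappa>0$.

Jensen's inequality for the probability measure proportional to $e^{-nK}\varphi$ gives $\mathbb E[\log Z]+\psi_n\ge-C$, as in [2].

Let $\hat p$ be the empirical distribution. Since $D^2\le2\|\hat p-q\|^2+2\|\hat p-p(\cdot|w)\|^2$, we have $Z\le e^{n\|\hat p-q\|^2}Z'$, where
$$Z'=\int R_n(w)\,e^{n\|\hat p-p(\cdot|w)\|^2}e^{-nD(w)^2/2}\varphi(w)\,dw.$$
Under the expectation, the factor $R_n(w)$ changes the law of the sample to $p(\cdot|w)$. Hoeffding's inequality therefore gives $\mathbb E[Z']\lesssim e^{-\psi_n}$. Hence
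$$(\log Z+\psi_n)^+\le n\|\hat p-q\|^2+e^{\psi_n}Z'$$
has bounded mean. Together with the first bound, this proves (4). ∎

## 4 Ideal of a Projected Poisson Mixture

In this section we replace $K$ by a simpler function. For $g\in\mathcal G$, define a vector and a linear map, both indexed by the pairs $(j,y)$ with $y\in Y_j$:
$$A_g=(\mathbf 1\{P_jg=y\})_{j,y},\qquad B_gu=(\mathbf 1\{P_jg=y\}P_ju)_{j,y}.$$
Put $\nu=(\nu_j(y))_{j,y}$. Then (3) is the map $(u_g)\mapsto\sum_gB_gu_g$.

Let $g_k$ be a grid point nearest to $b_k$, and put $u_k=b_k-g_k$. Define
$$Q(w)=\Big|\sum_ka_kA_{g_k}-\nu\Big|+\Big|\sum_ka_kB_{g_k}u_k\Big|+\sum_ka_k|u_k|^2.$$
Let $D$ be as in Lemma 1, for the observations $(j,x)$ with $|x|:=\sum_ix_i\le2|Y_j|$.

**Lemma 2.** *On the whole parameter set, $K\asymp Q^2\asymp D^2$.*

*Proof.* Let $f$ be a $C^2$ function on the convex hull of $P_j\Theta$. Taylor's formula at the points $P_jg_k$ gives
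$$\sum_ka_kf(P_jb_k)-\int f\,d\nu_j=\sum_{y\in Y_j}\Big[f(y)\Big(\sum_ka_kA_{g_k}-\nu\Big)_{j,y}+\nabla f(y)\cdot\Big(\sum_ka_kB_{g_k}u_k\Big)_{j,y}\Big]+O\Big(\|f\|_{C^2}\sum_ka_k|u_k|^2\Big).\tag{5}$$

Take $f_x(v)=\mathbf{Po}(x|\eta(v))$. By compactness there is $R$ such that $\|f_x\|_{C^2}\le R^{|x|+1}/x!$ and $f_x\ge R^{-|x|-1}/x!$. Therefore
$$K\le\sum_{j,x}\frac{(p(j,x|w)-q(j,x))^2}{p(j,x|w)}\lesssim Q^2\sum_{j,x}\frac{R^{3|x|+3}}{x!}\lesssim Q^2.$$
Pinsker's inequality gives $D^2\lesssim K$. It remains to prove $Q\lesssim D$.

The $f_x$ with $|x|\le2|Y_j|$ span the functions $e^{-\sum_i\beta_i}\Phi(\beta)$, where $\beta=\eta(v)$ and $\Phi$ is a polynomial of degree at most $2|Y_j|$. For each fixed function in this span, the left side of (5) is $O(D)$.

The choice $\Phi=\prod_{y\in Y_j}|\beta-\eta(y)|^2$ gives $\sum_ka_k\operatorname{dist}(P_jb_k,Y_j)^2\lesssim D$. For any tuple $(y_j)\in\prod_jY_j$, the function $\sum_j|P_jb-y_j|^2$ is either bounded away from zero or comparable to $|b-g|^2$ for a grid point $g$. Hence $\sum_j\operatorname{dist}(P_jb,Y_j)^2\gtrsim\operatorname{dist}(b,\mathcal G)^2$ on $\Theta$, and so $\sum_ka_k|u_k|^2\lesssim D$.

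Finally, the polynomials $\prod_{y'\ne y}|\beta-\eta(y')|^2\times(\text{affine})$ allow us to prescribe the values and gradients of $f$ on $Y_j$ arbitrarily. So (5) bounds the other two terms of $Q$ by $O(D)$. ∎

With monomials in place of $f_x$, the same proof gives
$$Q^2\asymp\sum_j\sum_{|x|\le2r}\Big(\sum_{k=1}^Ha_k(P_jb_k)^x-\sum_{k=1}^ra_k^*(P_jb_k^*)^x\Big)^2.$$
Thus $\lambda$ is also the RLCT of this polynomial. We call its singularity a *projected simplex Vandermonde matrix type singularity*.

## 5 Affine Variety of the Projected Singularity

By Lemma 2, $K(w)=0$ if and only if $\sum_ka_k\delta_{b_k}$ is a representation. The representations form the polytope
$$\Big\{x\in\mathbb R_{\ge0}^{\mathcal G}:\sum_gx_gA_g=\nu\Big\}.$$
The condition $\sum_gx_g=1$ is automatic, since the entries of $A_g$ with $j=1$ sum to one.

Call the support of a representation *minimal* if it properly contains no other such support. Let $\rho_0(S)$ be the rank of $(A_g)_{g\in S}$.

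**Lemma 3.** *A minimal support $S$ satisfies $\rho_0(S)=|S|$ and $|S|\le\rho(S)\le M|S|$. Every minimizer of $c$ on $\mathcal S_H$ is minimal.*

*Proof.* If the $A_g$ with $g\in S$ were dependent, we could move the weights along a relation until one of them vanished. So $\rho_0(S)=|S|$. Choose $e\in\mathbb R^M$ with $P_je\ne0$ for all $j$. Then (3) is injective on the vectors $(x_ge)_{g\in S}$, which gives $\rho(S)\ge|S|$. The bound $\rho(S)\le M|S|$ is clear. The last claim holds because $c$ is strictly increasing under inclusion. ∎

## 6 Learning Coefficient (RLCT) of a Projected Poisson Mixture

Let $\lambda$ and $m$ be the numbers stated in Theorem 1. By Lemmas 1 and 2, it suffices to show that the prior mass of $\{Q\le\varepsilon\}$ is comparable to $\varepsilon^{2\lambda}\ell^{m-1}$ for small $\varepsilon=2^{-\ell}$, $\ell\in\mathbb N$.

### 6.1 Upper bound of the prior mass

There are finitely many orderings of the weights and finitely many choices of nearest grid points. So we may fix $g_1,\dots,g_H$ and assume $a_1\ge\dots\ge a_H$. Put $S_k=\{g_1,\dots,g_k\}$ and $S_0=\emptyset$, and let
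$$d_k=\rho_0(S_k)-\rho_0(S_{k-1}),\qquad e_k=\rho(S_k)-\rho(S_{k-1}).$$
Let $s_k$ be the least nonnegative integer with $a_k\le2^{s_k}\varepsilon$, and put $s_{H+1}=0$. We estimate the mass of the part of $\{Q\le\varepsilon\}$ on which $(s_k)$ is given.

*Locations.* Fix the weights. The third term of $Q$ and the boundedness of $\Theta$ give $|u_k|\lesssim2^{-s_k/2}$. Choose $e_k$ columns of each $B_{g_k}$ so that all chosen columns together are independent, and fix the coordinates of $u$ that belong to the other columns. The second term of $Q$ then confines each chosen coordinate of $u_k$ to an interval of length $O(2^{-s_k})$. For $s_k=0$ this bound is trivial. So the volume in $u$ is
$$\lesssim\prod_k2^{-s_k(M+e_k)/2}.$$

*Weights.* Eliminate $a_1$, which is at least $1/H$. The vectors $A_{g_k}-A_{g_1}$ with $k\ge2$ and $d_k=1$ are independent. When the other weights are fixed, the first term of $Q$ confines each of the corresponding $a_k$ to an interval of length $O(\varepsilon)$. Hence the integral of $a_k^{\alpha-1}$ contributes $O((2^{s_k}\varepsilon)^\alpha2^{-s_kd_k})$ for each $k\ge2$, also when $s_k=0$. For $k=1$ this expression is comparable to $\varepsilon$. So the weights contribute
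$$\lesssim\varepsilon^{\alpha H-1}\prod_k2^{-s_k(d_k-\alpha)}.$$

We multiply the two estimates and sum by parts. With $n_k=s_k-s_{k+1}\ge0$, the mass is
$$\lesssim\varepsilon^{\alpha H-1}\,2^{-\sum_kn_k\kappa_k},\qquad\kappa_k=\Big(\frac M2-\alpha\Big)k+\rho_0(S_k)+\frac{\rho(S_k)}2.\tag{6}$$

If $S_k$ carries no representation, then $\nu$ has positive distance from the cone generated by $(A_g)_{g\in S_k}$. So, for small $\varepsilon$, our set is empty unless there is a least index $k_0$ such that $S_{k_0}$ carries a representation, and then $a_{k_0}\gtrsim1$. It follows that $n_k=O(1)$ for $k<k_0$ and that $\sum_{k\ge k_0}n_k=\ell+O(1)$.

For $k\ge k_0$, the set $S_k$ contains a minimal support $S$, and $|S|\le k\le H$. Write $M/2-\alpha=(M/2-\gamma)-(\alpha-\gamma)$, where both brackets are nonnegative. Lemma 3 gives
$$\kappa_k\ge\frac{c(S)}2-(\alpha-\gamma)H\ge\kappa_*:=2\lambda-\alpha H+1.$$
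Equality $\kappa_k=\kappa_*$ requires the following.

- If $\alpha>M/2$, then $k=H$.
- If $\alpha<M/2$, then $k=|S|$. So $S_k$ is minimal and $k=k_0$.
- If $\alpha=M/2$, then $S$ is a minimizer, so $k\ge h$.

Thus equality holds for at most $m$ indices $k\ge k_0$. Summing (6) over $(n_k)$ gives $O(\varepsilon^{\alpha H-1+\kappa_*}\ell^{m-1})=O(\varepsilon^{2\lambda}\ell^{m-1})$.

### 6.2 Lower bound of the prior mass

Let $S=\{g_1,\dots,g_h\}$ be a minimizer of least size, and let $x_1,\dots,x_h>0$ be the weights of its representation. Put $g_k=g_1$ for $k>h$, and fix a small $\delta>0$. Take parameters with
$$|a_k-x_k|\le\varepsilon\quad(2\le k\le h),\qquad\varepsilon\le a_k\le\delta,\quad|u_k|\le\delta\sqrt{\varepsilon/a_k}\quad(k>h).$$
Then $a_1\ge x_1/2$, and the first term of $Q$ is $O(\varepsilon)$. Replace $u_1,\dots,u_h$ by the variables
$$v_1=a_1u_1+\sum_{k>h}a_ku_k,\qquad v_k=a_ku_k\quad(2\le k\le h).$$
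The Jacobian is comparable to one. Require $|v|\le\sqrt\varepsilon$ and $|\sum_{k\le h}B_{g_k}v_k|\le\varepsilon$. These $v$ have volume comparable to $\varepsilon^{(Mh+\rho(S))/2}$.

On the resulting set, $|u_k|\lesssim\sqrt\varepsilon$ for $k\le h$. Each $b_k=g_k+u_k$ lies in $\Theta$ and has nearest grid point $g_k$, and $Q\lesssim\varepsilon$. The mass of the set is
$$\gtrsim\varepsilon^{h-1+(Mh+\rho(S))/2}\Big(\int_\varepsilon^\delta a^{\alpha-1}(\varepsilon/a)^{M/2}\,da\Big)^{H-h}.$$
The integral is comparable to $\varepsilon^\gamma$ if $\alpha\ne M/2$, and to $\varepsilon^\gamma\ell$ if $\alpha=M/2$. So the mass is $\gtrsim\varepsilon^{2\lambda}\ell^{m-1}$. After rescaling $\varepsilon$ by a constant, Theorem 1 follows. ∎

### 6.3 Proofs of the corollaries

Let $z_1,\dots,z_M$ be independent linear forms, where $z_i$ is a row of $P_{j(i)}$. Use the numbers $z_i(u_g)$ as coordinates. For the support $S$ of any representation, the rows
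$$\sum_{g\in S,\ P_{j(i)}g=y}z_i(u_g)$$
of (3) are nonzero and involve disjoint sets of coordinates. Hence $\rho(S)\ge\sum_i|Y_{j(i)}|$.

In Corollary 1, we can choose the $z_i$ with $|Y_{j(i)}|=r$. Then $|S|\ge r$ and $\rho(S)\ge Mr$, and the true support attains both bounds. In Corollary 2 there are no other rows, so $\rho(S)=\sum_j|Y_j|$ for every support. This proves both formulas, and also Theorem 2(a).

For the hardness, take an instance $c_1,\dots,c_{3t}$ of 3-Partition. It is NP-complete to decide whether these integers can be split into $t$ groups of equal sum [18]. Let $\nu_1$ give $i$ a weight proportional to $c_i$, and let $\nu_2$ be uniform on $\{1,\dots,t\}$. Take the true mixing distribution $\nu_1\otimes\nu_2$ and $H=3t^2$. Then $\tau=3t$ exactly when the splitting exists, and $\lambda$ determines $\tau$. ∎

## 7 Dependence of RLCT on the Number of Components

### 7.1 Preparation

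For $N\ge2$ and $d\ge3$, put
$$\mathcal C=\{(\xi_1,\xi_2)\in(\mathbb Z/N)^2:\xi_2-\xi_1\in\{0,1\}\},\qquad\Gamma=\mathcal C\times\{0,1\}^{d-2}.$$
An *$l$-edge* is a pair of points of $\Gamma$ that differ only in coordinate $l$. Every point lies on exactly one $l$-edge for each $l$, and $\mathcal C$ is a cycle of length $2N$. The graph $\Gamma$ is connected and bipartite. Its two classes $\Gamma_\pm$ are given by
$$\operatorname{sgn}\xi=(-1)^{(\xi_2-\xi_1)+\xi_3+\dots+\xi_d}.$$

**Lemma 4.** *Let $b:\Gamma\to\mathbb R^M$ satisfy the following conditions.*

1. *For each $l$, the fibres of some $P_j\circ b$ are exactly the $l$-edges.*
2. *Every fibre of every $P_j\circ b$ contains equally many points of each sign.*
3. *If $P_j\theta\in P_jb(\Gamma)$ for all $j$, then $\theta\in b(\Gamma)$.*

*Let $T\subset\Gamma_+$ and $T'\subset\Gamma_-$ be nonempty. Give $b(\xi)$ a true weight proportional to $0$ on $T$, to $1$ on $T'$, and to $2$ elsewhere. Then, identifying $\Gamma$ with $b(\Gamma)$, the supports of representations are $\Gamma\setminus T$, $\Gamma\setminus T'$ and $\Gamma$.*

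*Proof.* By condition 1, $b$ is injective. By condition 2, every fibre has positive weight, so condition 3 gives $\mathcal G=b(\Gamma)$. The difference of two representations sums to zero on every edge, so it is a multiple of $\operatorname{sgn}$. By condition 2, adding a multiple of $\operatorname{sgn}$ changes no projection. Before normalization, the weights remain nonnegative exactly for the multiples in $[0,1]$. ∎

To compute ranks, suppose that the fibres of each $P_j\circ b$ are the $l$-edges for some $l$. Let $\mathcal F$ be the space of maps $\omega:\Gamma\to\mathbb R^M$ such that each $P_j\omega$ is constant on the fibres of $P_j\circ b$. Through $u=\operatorname{sgn}\cdot\,\omega$, the kernel of (3) on $\Gamma\setminus T$ corresponds to the elements of $\mathcal F$ that vanish on $T$. Therefore
$$\rho(\Gamma\setminus T)=M|\Gamma\setminus T|-\dim\mathcal F+f(T),\qquad f(T):=\dim\{\omega|_T:\omega\in\mathcal F\},\tag{7}$$
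and likewise for $T'$.

We also note that if $S$ is a support with $|S|=H$, then Theorem 1 gives
$$4\lambda(H)\le(M+2)H-2+\rho(S),\tag{8}$$
with equality when $S$ is a minimizer.

### 7.2 The case of pairs of coordinates

We verify Example 1. Let $d=M=3$, and let $P_j$ delete coordinate $j$. Embed $\Gamma$ in $\mathbb R^3$ by identifying $\mathbb Z/N$ with $\{1,\dots,N\}$ and $\{0,1\}$ with $\{1,2\}$. The conditions of Lemma 4 hold.

A map lies in $\mathcal F$ exactly when, for each $l$, its $l$-th coordinate is a function of $\xi_l$. So $\dim\mathcal F=2N+2$, and $f(T)$ is the total number of values taken on $T$ by the three coordinates.

Let $T=\{(i,i,0):i\in\mathbb Z/N\}$. Let $T'$ consist of the negative points over $N-1$ consecutive points of $\mathcal C$, where $N\ge3$. Then $f(T)=2N+1$ and $f(T')=N+2$. By (7),
$$|\Gamma\setminus T|=3N,\quad\rho(\Gamma\setminus T)=9N-1,\qquad|\Gamma\setminus T'|=3N+1,\quad\rho(\Gamma\setminus T')=8N+3.$$
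For $\alpha=1$, Theorem 1 gives
$$4\lambda(3N)=24N-3,\qquad4\lambda(3N+1)=\min(24N-1,\ 23N+6).$$
For $N=10$, these numbers are $237$ and $236$. ∎

### 7.3 The case of regression

Let $\mathcal Z$ be a dependent set of pairwise non-proportional linear forms that spans $(\mathbb R^M)^*$.

**Lemma 5.** *There are a dependent set $\mathcal N\subset\mathcal Z$ and a subspace $E$, the common kernel of a subset of $\mathcal Z$, with the following properties.*

*(i) Restriction maps $\operatorname{span}\mathcal N$ isomorphically onto $E^*$.*

*(ii) On $E$, every member of $\mathcal Z$ is a multiple, possibly zero, of a member of $\mathcal N$.*

*(iii) For no $z\in\mathcal N$ is there a partition of $\mathcal N\setminus\{z\}$ into nonempty sets $I,I'$ with $\operatorname{span}(I,z)\cap\operatorname{span}(I',z)=\mathbb Rz$.*

*Proof.* The pair $(\mathcal Z,\mathbb R^M)$ satisfies (i) and (ii). Among all such pairs with $\mathcal N$ dependent, choose one with $|\mathcal N|$ least.

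Suppose that (iii) fails. Counting dimensions shows that $I\cup\{z\}$ or $I'\cup\{z\}$ is dependent, say the first. Extend $z$ to a basis of $\operatorname{span}(I',z)$ by a set $I''\subset I'$. Replace $\mathcal N$ by $I\cup\{z\}$, and intersect $E$ with the kernels of the forms in $I''$. Then (i) and (ii) still hold, which contradicts minimality. ∎

*Proof of Theorem 2(b).* Write $\mathcal N=\{z_1,\dots,z_d\}$, so that $d\ge3$. We first construct a configuration, then compare two ranks, and finally take $s$ copies.

*The configuration.* For each $l$ and each possible value $i$ of $\xi_l$, choose $v_{l,i}\in E\cap\ker z_l$. Put
$$b(\xi)=\sum_lv_{l,\xi_l}.$$
We choose these vectors generically, so that each of the finitely many linear equations considered below holds only if it holds identically. For relations among $\mathcal N$, it is enough to impose this on a basis of the relations.

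If $j\ne l$, then $z_j$ does not vanish on $E\cap\ker z_l$. So the fibres of $z_j\circ b$ are the $j$-edges. By (ii), conditions 1 and 2 of Lemma 4 hold.

To check condition 3, let $\theta$ satisfy its hypothesis. Then $\theta\in E$, and $z_j(\theta)=z_j(b(\xi^j))$ for some $\xi^1,\dots,\xi^d\in\Gamma$. Every relation $\sum_jc_jz_j=0$ gives $\sum_jc_jz_j(b(\xi^j))=0$, which must hold identically. Looking at the variable $v_{l,i}$, we obtain
$$\sum_{j:\ \xi^j_l=i}c_jz_j\in\mathbb Rz_l\qquad\text{for all }l,i.$$
If $\xi_l^j$ took more than one value as $j\ne l$ varies, then one level set and its complement would give a partition forbidden by (iii). So $\xi_l^j$ has a single value $\xi_l$ for $j\ne l$.

The point $\xi=(\xi_l)$ lies in $\Gamma$, because its first two coordinates are those of $\xi^3$. It differs from $\xi^j$ at most in coordinate $j$, so $z_j(\theta)=z_j(b(\xi))$ for all $j\le d$. By (i), $\theta=b(\xi)$.

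*The ranks.* Let $\rho'$ be the rank of (3) after deleting the forms that vanish on $E$. Each such form contributes the single row $z(\sum_gu_g)$, so $0\le\rho-\rho'\le M$. Formula (7) holds for $\rho'$, with $\mathcal F$ defined by the remaining forms.

Let $U_l$ be the span of those members of $\mathcal Z$ that restrict to nonzero multiples of $z_l$ on $E$. Let $V_l\subset\mathbb R^M$ be its annihilator, and put $V=V_1+V_2$. Then $V$ is the annihilator of $U_1\cap U_2$. The forms in $U_1\cap U_2$ vanish on $E$, so $E\subset V$.

Fix a large integer $k$ and put $N=dk+1$. Let $T=\{(i,i,0,\dots,0):i\in\mathbb Z/N\}$. Let $T'$ be the set of neighbours of the $k$ points $(2i,2i,0,\dots,0)$, $1\le i\le k$. These points have disjoint sets of neighbours, so $|T'|=N-1$.

For arbitrary $\omega^1_i\in V_1$ and $\omega_i^2\in V_2$, the map $\xi\mapsto\omega^1_{\xi_1}+\omega^2_{\xi_2}$ lies in $\mathcal F$. Hence
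$$f(T)\ge N\dim V.$$

If $\omega\in\mathcal F$ and $z\in U_1\cap U_2$, then $z\circ\omega$ is constant on each of the $2^{d-2}$ copies of $\mathcal C$. So the $V$-valued elements of $\mathcal F$ form a subspace of codimension at most $2^{d-2}M$.

Take a nontrivial relation $\sum_lc_lz_l=0$. If $\xi^{(l)}$ denotes the $l$-neighbour of $\xi$, then every $\omega\in\mathcal F$ satisfies
$$\sum_lc_lz_l\big(\omega(\xi^{(l)})\big)=\sum_lc_lz_l(\omega(\xi))=0.$$
Our $k$ points thus give $k$ equations for $\omega|_{T'}$, in disjoint sets of variables. Each is nontrivial on $V$-valued maps, because $E\subset V$. Hence
$$f(T')\le(N-1)\dim V-k+2^{d-2}M.$$
By (7),
$$\Delta:=\rho'(\Gamma\setminus T)-\rho'(\Gamma\setminus T')\ge k-M-2^{d-2}M,$$
while $\Gamma\setminus T'$ has exactly one point more than $\Gamma\setminus T$.

*Several copies.* Replace $\mathcal C$ by $s$ copies on disjoint sets of symbols, and use $T$ and $T'$ in each copy. The verification of conditions 1–3 is unchanged. The proof of Lemma 4 shows that a representation chooses one of the three supports in each copy independently. Both the size and $\rho'$ are additive over the copies.

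Let $\lambda'$ be the expression in Theorem 1 with $\rho'$ in place of $\rho$, so that $0\le\lambda-\lambda'\le M/4$. If $\Delta>M+2$ and $H=\tau+i$ with $0\le i\le s$, the minimum defining $\lambda'$ uses $\Gamma\setminus T'$ in exactly $i$ copies. Therefore
$$\lambda(H+1)-\lambda(H)\le\frac{M+2-\Delta}4+\frac M4\qquad(\tau\le H<\tau+s).$$
For large $k$, the right side is below $-t$. A dilation and a translation place the grid in the interior of $\Theta$ without changing any size or rank. ∎

### 7.4 The largest possible decrease

*Proof of Theorem 3.* Let $S'$ be a minimizer for $H'$. If $|S'|\le H$, then $\lambda(H')>\lambda(H)$, which suffices. Otherwise, Theorem 1 and Lemma 3 give
$$4\lambda(H')\ge(M+3)|S'|-2>(M+3)H,\qquad4\lambda(H)<(2M+2)H.$$
This proves the inequalities.

For sharpness, take $d=3$, so that $|\Gamma_\pm|=2N$. Choose functions $y_1,\dots,y_{2N}:\Gamma\to\{0,1\}$ with three properties:

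- each equals one on exactly half of $\Gamma_+$ and half of $\Gamma_-$;
- they all agree on $\Gamma_+$;
- their restrictions to $\Gamma_-$ form a basis of $\mathbb R^{\Gamma_-}$.

This is possible because the indicators of the $N$-element subsets span $\mathbb R^{2N}$.

The only functions orthogonal to the indicators of all edges are the multiples of $\operatorname{sgn}$. Each $y_i$ is orthogonal to $\operatorname{sgn}$. So we can write $y_i=\sigma_{i1}+\sigma_{i2}+\sigma_{i3}$, with $\sigma_{il}$ constant on $l$-edges.

Use the exponential link and coordinates $(\xi,\sigma,\zeta)\in\mathbb R^3\times\mathbb R^{6N}\times\mathbb R^k$, so that $M=3+6N+k$. Embed $\Gamma$ in $\mathbb R^3$ as in Section 7.2, and put $b(\xi)=(\xi,(\sigma_{il}(\xi)),0)$. Define
$$P_l=\big(\xi\text{ without }\xi_l,\ (\sigma_{il})_i\big)\quad(l=1,2,3),\qquad P_{3+i}=(\sigma_{i1}+\sigma_{i2}+\sigma_{i3},\ \zeta)\quad(1\le i\le2N).$$
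The fibres are the $l$-edges and the level sets of the $y_i$, so conditions 1 and 2 of Lemma 4 hold. The first three maps force $\xi\in\Gamma$ and then determine $\sigma$. The others force $\zeta=0$. So condition 3 holds as well.

Take $T=\Gamma_+$, and let $T'$ be $\Gamma_-$ with one point removed. The two minimal supports are $S=\Gamma_-$ and $S'=\Gamma\setminus T'$, of sizes $2N$ and $2N+1$.

The functions $y_i$ and $1-y_i$ span a space of dimension $2N$ on $S$, and of dimension at most $3$ on $S'$. So the rows of (3) that involve $\zeta$ have rank $2Nk$ on $S$ and at most $3k$ on $S'$. The other rows have rank bounded independently of $k$. By (8), as $k\to\infty$ with $N$ fixed,
$$4\lambda(2N)=4Nk+O(1),\qquad4\lambda(2N+1)\le(2N+4)k+O(1).$$
The upper limit of $\lambda(2N+1)/\lambda(2N)$ is at most $(N+2)/(2N)$, which tends to $1/2$ as $N\to\infty$. ∎

## 8 Conclusion

For a Poisson mixture observed through projections, the RLCT is
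$$\lambda(H)=\frac{\gamma H-1}2+\frac14\min_{S\in\mathcal S_H}\big\{(M+2-2\gamma)|S|+\rho(S)\big\},\qquad\gamma=\min(\alpha,M/2).$$
Without ties among the true rates, it equals the value for complete data. With ties, a representation with more atoms may have much smaller rank. A larger model then has a smaller free energy and a smaller cumulative generalization error. We have determined the regression designs for which this can happen, and the largest possible gain over all designs. The corresponding classification of patterns of missing coordinates remains open.
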